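# JOINT FUNCTIONAL LAWS FOR THE INCREMENTS OF EMPIRICAL AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pairs of increments that the uniform empirical and quantile processes display over one and the same window $[t,t+a_n]$. We assume that $a_n\downarrow0$, $na_n\uparrow\infty$, $na_n/\log n\to\infty$ and $a_n=n^{-\lambda+o(1)}$ with $0<\lambda\le1$. Taken separately, the two sets of normalized increments converge almost surely to the Strassen set. We show that for $\lambda>1/2$ the set of pairs converges in probability but not almost surely, and we identify its almost sure lower and upper limits. In this range we also find the Hausdorff dimension of the set of points at which a given pair is a limit point. It follows that the normalized oscillation modulus of the Bahadur–Kiefer process tends to $\sqrt2$ in probability, while its almost sure limit set is $[\sqrt2,\sqrt{4-1/\lambda}]$. For $\lambda\le1/2$ we approximate the set of pairs by an explicit set determined by the range of the quantile process.

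*AMS subject classifications.* Primary 60F15, 60F17; secondary 28A80, 62G30.

*Key words and phrases.* Functional limit laws, empirical and quantile processes, Bahadur–Kiefer process, random fractals.

## 1. Introduction

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Write $F_n$ for the empirical distribution function of $U_1,\dots,U_n$, and put $Q_n(t)=\inf\{y\ge0:F_n(y)\ge t\}$. The empirical and quantile processes on $[0,1]$ are
$$\alpha_n(t)=n^{1/2}(F_n(t)-t),\qquad \beta_n(t)=n^{1/2}(Q_n(t)-t).$$
Throughout, the window lengths $0<a_n<1$ satisfy

(H.1) $\quad a_n\downarrow0$, $\ na_n\uparrow\infty$ and $na_n/\log n\to\infty$;

(H.2) $\quad\log(1/a_n)/\log n\to\lambda\in(0,1]$.

Put $b_n=(2a_n\log(1/a_n))^{1/2}$ and, for $0\le t\le1-a_n$ and $0\le s\le1$,
$$\xi_{n,t}(s)=\frac{\alpha_n(t+a_ns)-\alpha_n(t)}{b_n},\qquad \zeta_{n,t}(s)=\frac{\beta_n(t+a_ns)-\beta_n(t)}{b_n}.$$
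Let $J(f)=\int_0^1\dot f^2$ if $f$ is absolutely continuous with $f(0)=0$, and $J(f)=\infty$ otherwise. We write $\|\cdot\|$ for the sup norm of a function or of a pair of functions, $A^\varepsilon$ for the open $\varepsilon$-neighborhood of $A$, and $d_H$ for the Hausdorff distance.

Extending results of Stute (1982) and Mason (1984), Deheuvels and Mason (1992, Theorem 3.1) proved the following, under conditions implied by (H.1) and (H.2).

**THEOREM A.** *Each of the sets $\{\xi_{n,t}:0\le t\le1-a_n\}$ and $\{\zeta_{n,t}:0\le t\le1-a_n\}$ converges almost surely in $d_H$ to the Strassen set $\{f:J(f)\le1\}$.*

This theorem has since been given rates [Berthet (1997, 2005)], multivariate versions [Mason (2004)] and versions uniform in the bandwidth [Viallon (2007)]. In the spirit of Orey and Taylor (1974), Deheuvels and Mason (1995) showed that the points $t$ at which $f$ is a limit point of $\xi_{n,t}$ form a set of dimension $1-J(f)$. All these results describe one process at a time.

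We ask which pairs of shapes occur over the same window. That is, we study
$$\mathcal G_n=\{(\xi_{n,t},\zeta_{n,t}):0\le t\le1-a_n\}.$$
We have not found this question in the literature. It is suggested by the proof of Theorem A, where the quantile half is deduced from the representation
$$\zeta_{n,t}=-\xi_{n,Q_n(t)}+o(1).\tag{1.1}$$
[This is Lemma 3.11 of Deheuvels and Mason (1992). The sign, which is immaterial there, is restored here.]

By (1.1), the quantile increment at $t$ is read off the sample at distance $n^{-1/2}\beta_n(t)$ from $t$. When $\lambda>1/2$, this is many window lengths away, and one might expect $\mathcal G_n$ to converge to the ball $\{J(f)+J(g)\le1\}$. Two effects intervene. First, the two windows overlap near the zeros of $\beta_n$. Second, $Q_n(t)$ moves as $n$ grows, so that rare sample sizes bring two exceptional windows into alignment.

In Section 2 we show that, for $\lambda>1/2$, these effects produce two different limit sets, and we treat the case $\lambda\le1/2$. In Section 3 we find, for $\lambda>1/2$, the dimension of the points at which a given pair recurs. For the quantile process alone this dimension is $\min\{1,2\lambda(1-J(g))\}$, rather than $1-J(g)$. Section 4 contains applications.

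The closest earlier work is Deheuvels (1997), who showed that at a *fixed* interior point the two kinds of increments can have different almost sure orders, with a transition at $\lambda=1/2$. The movement of $Q_n(t)$ is already the mechanism behind that result; see also Deheuvels (2000). The overlap effect is a relative of the theorem of Khoshnevisan and Shi (2000) on fast points that are also zeros of Brownian motion. Lemma 2.5 below is a discrete relative of the bounds of Khoshnevisan, Révész and Shi (2004) on small local times along lines of the Brownian sheet.

## 2. Joint functional laws

For $u\in\mathbb R$ and $r\ge0$, define the following set of pairs of functions on $[0,1]$:
$$\mathbb S_u(r)=\Big\{\big(\phi(\cdot)-\phi(0),\ \phi(u)-\phi(u+\cdot)\big):\ \phi\text{ absolutely continuous},\ \int_{\mathbb R}\dot\phi^2\le r\Big\}.$$
Thus $\mathbb S_0(r)=\{(f,-f):J(f)\le r\}$, while for $|u|\ge1$,
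$$\mathbb S_u(r)=\mathbb S_1(r)=\{(f,g):J(f)+J(g)\le r\}.$$
Let $\bar u$ be the point of $[-1,1]$ nearest to $u$. By the Schwarz inequality,
$$d_H(\mathbb S_u(r),\mathbb S_v(r))\le2(r|\bar u-\bar v|)^{1/2}.\tag{2.1}$$
The sets $\mathbb S_u(r)$ and $\mathbb S_*(r)=\bigcup_u\mathbb S_u(r)$ are compact. Put $J_*(z)=\inf\{r:z\in\mathbb S_*(r)\}$ and
$$\kappa=1/(2\lambda),\qquad\theta=(1-\kappa)_+,$$
so that $n^{-1/2}=a_n^{\kappa+o(1)}$. For $\lambda>1/2$, define
$$\mathbb K^-=\{(f,g):J(f)+J(g)\le1\}\cup\mathbb S_*(\kappa),$$
$$\mathbb K^+=\{(f,g):J(f)\le1,\ J(g)\le1,\ J(f)+J(g)\le2-\kappa\}\cup\mathbb S_*(1).$$

**THEOREM 2.1.** *Assume (H.1) and (H.2) with $\lambda>1/2$.*

(i) *Almost surely, for every $\varepsilon>0$ and all large $n$, we have $\mathbb K^-\subset\mathcal G_n^\varepsilon$ and $\mathcal G_n\subset(\mathbb K^+)^\varepsilon$.*

(ii) *$d_H(\mathcal G_n,\mathbb K^-)\to0$ in probability.*

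(iii) *Almost surely, $\liminf_n\operatorname{dist}(z,\mathcal G_n)=0$ for every $z\in\mathbb K^+$.*

**THEOREM 2.2.** *Assume (H.1) and (H.2) with $\lambda\le1/2$, and let $\Lambda_n=(n^{1/2}a_n)^{-1}[\inf\beta_n,\sup\beta_n]$. Then*
$$d_H\Big(\mathcal G_n,\ \bigcup_{u\in\Lambda_n}\mathbb S_u(1)\Big)\to0\quad a.s.$$

REMARK 2.1. By Theorem 2.1, $\mathbb K^-$ and $\mathbb K^+$ are the almost sure lower and upper limits of $\mathcal G_n$. They differ: if $f(s)=(1-\kappa/2)^{1/2}s$, then $(f,f)\in\mathbb K^+\setminus\mathbb K^-$. For $1/2<\lambda<1$, even $\mathbb K^-$ is larger than the ball, since it contains $(f,-f)$ with $J(f)=\kappa>1/2$. In Theorem 2.2 the limit is $\mathbb S_0(1)$ when $\lambda<1/2$, and it is random when $a_n=cn^{-1/2}$.

The rest of this section proves these theorems, except for Theorem 2.1(iii), which is proved in Section 3.

We write $a$ and $L$ for $a_n$ and $\log(1/a_n)$ when the index is clear. The letters $c$ and $C$ denote positive constants, and $|A|$ is Lebesgue measure. We extend $\alpha_n$ with period 1. Then $\xi_{n,t}$ is defined for all $t$ and depends only on the observations in the arc $(t,t+a]$ of $\mathbb R/\mathbb Z$, which we call the window at $t$. Put
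$$Z_n=n^{1/2}\alpha_n,\qquad Z_0=0,\qquad X_n(t,y)=(\xi_{n,t},-\xi_{n,y}).$$
Let $N^+=N+\lceil N/\log^2N\rceil$, $N_1=3$ and $N_{k+1}=N_k^+$. Note that $\sum_kN_k^{-\delta}<\infty$ for every $\delta>0$.

Let $\tilde P$ be the law under which the sample is replaced by a Poisson process of intensity $n$. We use two standard facts.

FACT 1 [Komlós, Major and Tusnády (1975)]. For each $n\ge2$, $\alpha_n$ can be coupled with a Brownian bridge $B$ so that $P(\|\alpha_n-B\|>Cn^{-1/2}\log n)\le n^{-2}$. A standard Poisson process $\Pi$ can be coupled with a Wiener process $W$ so that, for $T\ge2$ and $v>0$,
$$P\Big(\sup_{x\le T}|\Pi(x)-x-W(x)|>C\log T+v\Big)\le Ce^{-cv}.$$

FACT 2. For any event $A$ determined by the set of sample points, $P(A)\le3n^{1/2}\tilde P(A)$. If $n\ge5$ and $A$ depends only on the points in a fixed set of measure at most $1/2$, then $P(A)\le2\tilde P(A)$ [see the proof of Lemma 2.1 of Deheuvels and Mason (1992)].

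**LEMMA 2.1.** *There are events $\Omega_n$ with $P(\Omega_n^c)\le n^{-2}$ on which, for all $0\le m<n$ and $|t-t'|\le1$,*
$$|(Z_n-Z_m)(t)-(Z_n-Z_m)(t')|\le C\{((n-m)|t-t'|\log n)^{1/2}+\log n\}.\tag{2.2}$$
*On $\Omega_n$ the following hold, uniformly in $t,t',y\in[0,1]$:*

(a) *$\|\xi_{n,t}\|\le C$, $\ \|\xi_{n,t}-\xi_{n,t'}\|\le C(|t-t'|/a)^{1/2}+o(1)$, and $|Q_n(t)-t|\le C(n^{-1}\log n)^{1/2}$;*

(b) *$\|\zeta_{n,t}+\xi_{n,y}\|\le C(|F_n(y)-t|/a)^{1/2}+o(1)$ for $t\le1-a$;*

(c) *$\|\xi_{n,t}-\xi_{N,t}\|=o(1)$ if $N\le n\le N^+$ and $\Omega_N$ also occurs.*

PROOF. For $t,t'\in n^{-1}\mathbb Z$, (2.2) follows from Bernstein's inequality and a union bound over $O(n^3)$ cases. Monotonicity of the counts extends it to all $t,t'$.

Since $0\le F_n(Q_n(t))-t\le1/n$, we have
$$\beta_n(t)=-\alpha_n(Q_n(t))+O(n^{-1/2}).\tag{2.3}$$
Also $b_n$ is of order $(a\log n)^{1/2}$, and $n^{-1/2}\log n=o(b_n)$. So (2.2) with $m=0$ gives (a).

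By (2.2), an interval $I$ holding $k$ observations satisfies $n|I|\le2k+C\log n$. Hence
$$|Q_n(t)-y|\le C(|F_n(y)-t|+n^{-1}\log n).\tag{2.4}$$
In particular $Q_n(t+as)-Q_n(t)\le Ca$, so that $\|\zeta_{n,t}\|\le C$ by (2.2) and (2.3). Therefore
$$Q_n(t+as)-Q_n(t)-as=n^{-1/2}b_n\zeta_{n,t}(s)=o(a).$$
A second use of (2.2) and (2.3) gives (1.1), and then (b) follows from (2.4) and (a).

For (c), note that $N/n\le a_n/a_N\le1$ and $n/N\to1$. Apply (2.2) with $m=N$ to change the sample size, and (2.2) on $\Omega_N$ to change the window length. □

By the Borel–Cantelli lemma, $\Omega_n$ occurs almost surely for all large $n$. We use this without further mention.

**LEMMA 2.2.** *Fix $r\ge0$ and $\varepsilon>0$. For large $n$, uniformly over $|t-y|\le1/2$ and with $u=(y-t)/a$:*

(a) *for some $\delta>0$, $\ P(X_n(t,y)\notin\mathbb S_u(r)^\varepsilon)\le a^{r+\delta}$;*

(b) *for any fixed $\delta>0$ and all $z\in\mathbb S_u(r)$, $\ \tilde P(\|X_n(t,y)-z\|<\varepsilon)\ge a^{r+\delta}$.*

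PROOF. Let $\Pi_n(s)=(\Pi(nas)-nas)/(2naL)^{1/2}$ for $0\le s\le3$. Since $na/L\to\infty$, Fact 1 shows that $\Pi_n$ is exponentially equivalent to $W/(2L)^{1/2}$ at speed $L$. Let $\mathbb H=\{\phi:\phi(0)=0,\ \int_0^3\dot\phi^2\le r\}$. By Schilder's theorem and the compactness of $\mathbb H$,
$$P(\Pi_n\notin\mathbb H^{\varepsilon/2})\le a^{r+2\delta}\ \text{ for some }\delta>0,\qquad \inf_{\phi\in\mathbb H}P(\|\Pi_n-\phi\|<\varepsilon/2)\ge a^{r+\delta}\ \text{ for every }\delta>0.$$
Under $\tilde P$, the law of $X_n(t,y)$ is the same for all $|u|\ge1$. For $|u|\le1$, it is the law of the image of $\Pi_n$ under a linear map of norm at most 2 that sends $\mathbb H$ onto $\mathbb S_u(r)$. This gives (b) and, with Fact 2, (a). □

Let $T_n$ be the grid in $[0,1]$ with mesh $1/\lceil a^{-1}\log n\rceil$. Let $\mathcal P_n$ be the set of $(t,y)\in T_n^2$ with $|t-y|\le a+n^{-1/2}\log n$. Call such a pair *near* if $|t-y|\le a$, and *far* otherwise. The grid has $a^{-1+o(1)}$ points. Each point lies in $a^{o(1)}$ near pairs and in at most $a^{-\theta+o(1)}$ far pairs.

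If $N\le n\le N^+$ and $(t',y')$ is obtained by rounding $(t,Q_n(t))$ down to $T_N$, then by Lemma 2.1,
$$(t',y')\in\mathcal P_N\qquad\text{and}\qquad(\xi_{n,t},\zeta_{n,t})=X_N(t',y')+o(1).\tag{2.5}$$

**LEMMA 2.3.** *Fix $\varepsilon>0$.*

(a) *Almost surely for all large $n$, $\mathcal G_n\subset(\mathbb K^+)^\varepsilon$ if $\lambda>1/2$, and $\mathcal G_n\subset\bigcup_{u\in\Lambda_n}\mathbb S_u(1)^\varepsilon$ if $\lambda\le1/2$.*

(b) *If $\lambda>1/2$, then $P(\mathcal G_n\not\subset(\mathbb K^-)^\varepsilon)=O(n^{-\delta})$ for some $\delta>0$.*

PROOF. (a) Fix $\eta>0$. By Lemma 2.2(a) and a union bound, the following hold outside an event of probability $O(N^{-c})$:

- $X_N(t,y)\in\mathbb S_{(y-t)/a}(1)^\eta$ for all near pairs, including those with $t=y$;
- $X_N(t,y)\in\mathbb S_1(1+\theta)^\eta$ for all far pairs.

Almost surely, both therefore hold for all large $N=N_k$.

Let $\lambda>1/2$, so that $1+\theta=2-\kappa$. The pairs with $t=y$ show that each coordinate of any $X_N(t,y)$, $(t,y)\in\mathcal P_N$, is within $\eta$ of $\{J\le1\}$. By compactness, all these $X_N(t,y)$ lie in $(\mathbb K^+)^{\varepsilon/2}$ if $\eta$ is small. Now apply (2.5).

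Let $\lambda\le1/2$, so that $\theta=0$. Then $X_N(t',y')\in\mathbb S_{u'}(1)^\eta$ in (2.5), where $u'=(y'-t')/a_N$. The number $u=(Q_n(t)-t)/a_n$ belongs to $\Lambda_n$, and $\bar u-\bar u'\to0$ uniformly. The claim follows from (2.1).

(b) Use (2.5) with $N=n$. On $\Omega_n$, the rounded pair satisfies $|F_n(y')-t'|\le a$, and its two windows hold at most $n/2$ observations.

Fix $(t',y')\in\mathcal P_n$ with $4a\le y'\le1-4a$. Condition on the observations in its two windows, assuming there are at most $n/2$ of them. Then $nF_n(y')$ is a constant plus a binomial variable with variance at least $cny'(1-y')$. So the conditional probability that $|F_n(y')-t'|\le a$ is at most
$$\pi_n(y')=Cn^{1/2}a\,(y'(1-y'))^{-1/2}.$$
Put $\pi_n(y')=1$ at the $O(\log n)$ remaining grid points. Then $\sum_{y'\in T_n}\pi_n(y')\le a^{-\kappa+o(1)}$.

Apply Lemma 2.2(a) with $r=\kappa$ to near pairs and with $r=1$ to far pairs. Since $\kappa+\theta=1$, the probability in (b) is at most
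$$n^{-2}+a^{-\kappa+o(1)}\big(a^{\kappa+\delta}+a^{-\theta}a^{1+\delta}\big)=n^{-2}+a^{\delta+o(1)}.\qquad\square$$

We turn to the lower bounds. Put
$$u_n(y)=(y-F_n(y))/a=-\alpha_n(y)/(n^{1/2}a).$$
This is the offset, in window lengths, between $y$ and the point $t=F_n(y)$ whose quantile increment is read at $y$. On $\Omega_n$,
$$|u_n(y)-u_n(y')|\le C\big(|y-y'|\log n/(na^2)\big)^{1/2}+o(1).\tag{2.6}$$
The next lemma separates the offsets from the local shapes.

**LEMMA 2.4.** *Fix a pair $z$ of continuous functions, $0\le r<1$ and $\varepsilon,\delta>0$. Let $Y_n=\{y\in[0,1]:z\in\mathbb S_{u_n(y)}(r)^\varepsilon\}$. Almost surely for all large $n$,*
$$|Y_n|\ge a^{1-r-\delta}\quad\Longrightarrow\quad z\in\mathcal G_n^{4\varepsilon}.$$

PROOF. Let $M\ge4$ be a constant to be chosen, and let $\ell=1/\lfloor1/(Ma)\rfloor$. Cut $(0,1]$ into cells $(y_j,y_{j+1}]$, where $y_j=j\ell$. Let $\mathcal C$ be the $\sigma$-field generated by the cell counts $\nu_I$. The points $t_j=F_n(y_j)$ are $\mathcal C$-measurable. Call $j$ *eligible* if $t_j\le1-a$ and $z\in\mathbb S_{u_n(y_j)}(r)^{2\varepsilon}$.

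On $\Omega_n$ we have
$$|\nu_I-n\ell|\le C_0(n\ell L)^{1/2}\ \text{ for all }I,\qquad|t_j-y_j|\le1/2\ \text{ for all }j,\tag{2.7}$$
where $C_0$ does not depend on $M$. Note that (2.7) implies $t_{j+1}-t_j\ge\ell/2$ for large $n$. By (2.6), $u_n$ varies by $o(1)$ on each cell. So, by (2.1), on $\Omega_n\cap\{|Y_n|\ge a^{1-r-\delta}\}$ there are at least $a^{-r-\delta}/(3M)$ eligible indices. We now condition on $\mathcal C$, assuming (2.7) and this lower bound.

Let $A_j$ be the union of the windows at $t_j$ and $y_j$, and let $E_j=\{\|X_n(t_j,y_j)-z\|<3\varepsilon\}$. Each $A_j$ meets at most three cells, and each cell meets at most four of the $A_j$. We can therefore select a tenth of the eligible indices so that no cell meets two selected sets. The corresponding events $E_j$ are conditionally independent.

Let $p_\mu$ be the Poisson mass function with mean $\mu$, and let $k_I$ be the number of points in $I\cap A_j$. Given $\mathcal C$, the configuration in $A_j$ has the following density with respect to its law under $\tilde P$:
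$$\prod_{I:\,I\cap A_j\ne\emptyset}\frac{p_{\mu_I}(\nu_I-k_I)}{p_\mu(\nu_I)},\qquad\mu=n\ell,\quad\mu_I=n|I\setminus A_j|.\tag{2.8}$$
Here $(1-2/M)\mu\le\mu_I\le\mu$. Put $x=\nu_I-\mu$ and $x'=\nu_I-k_I-\mu_I$. On $E_j$ we have $|x'-x|\le C_1(\mu L/M)^{1/2}$, where $C_1$ depends only on $\|z\|$ and $\varepsilon$. Stirling's formula gives, for $|x|\le\mu/2$,
$$\log p_\mu(\mu+x)=-\tfrac12\log(2\pi\mu)-x^2/(2\mu)+O(1+|x|^3/\mu^2).$$
Since $L=o(\mu)$, the logarithm of each factor in (2.8) is at least
$$\frac{x^2}{2\mu}-\frac{x'^2}{2\mu_I}-o(L)\ge-C_2M^{-1/2}L$$
on $E_j$, for large $n$, where $C_2$ does not depend on $M$. Choose $M$ so that $3C_2M^{-1/2}\le\delta/4$. Lemma 2.2(b) then gives $P(E_j\mid\mathcal C)\ge a^{r+\delta/2}$ for eligible $j$.

The conditional probability that no selected $E_j$ occurs is thus at most $\exp(-a^{-\delta/2}/(30M))$, which is summable in $n$. Finally, $(\xi_{n,t_j},\zeta_{n,t_j})=X_n(t_j,y_j)+o(1)$ by Lemma 2.1(b). □

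To use Lemma 2.4 when $\lambda>1/2$, we must show that $\alpha_n$ spends enough time near zero for *every* large $n$.

**LEMMA 2.5.** *Let $\lambda>1/2$, $u\in\mathbb R$ and $\eta,\delta>0$. Almost surely for all large $n$,*
$$|\{y\in[0,1]:|u_n(y)|\ge1\}|\ge n^{-\delta},\qquad|\{y\in[0,1]:|u_n(y)-u|\le\eta\}|\ge n^{1/2-\delta}a.$$

PROOF. We may assume $\delta<\lambda-1/2$. Put $\tau=\delta/2$, $R=\lceil3/\tau\rceil$ and $H=n^{-\tau/2}/2$. We use repeatedly that on $[0,1/2]$ the law of $B$ has density at most $\sqrt2$ with respect to that of $W$.

*Step 1.* We claim that almost surely, for all large $n$, there are $R$ disjoint subintervals of $[0,1/4]$ on each of which $\alpha_n$ takes a value $\ge H$ and a value $\le-H$.

For a given $N$, let $m=\lfloor\tau\log N/(R\log4)\rfloor$. The points $x_i=4^{-i}$, $1\le i\le Rm$, are all at least $N^{-\tau}$. Divide them into $R$ groups of $m$ consecutive points.

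The variables $G_i=W(x_i)/x_i^{1/2}$ have covariance matrix $(2^{-|i-j|})$, whose norm is at most 3. Over one group, $\sum(G_i-1)_+$ has mean $cm$ and is a $(3m)^{1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it vanishes with probability at most $e^{-c^2m/6}$. The same holds for $-G_i$.

By Fact 1, outside an event of probability $O(N^{-c})$, every group therefore contains a point with $\alpha_N(x_i)\ge\frac34x_i^{1/2}$ and a point with $\alpha_N(x_i)\le-\frac34x_i^{1/2}$. This holds almost surely for all large $N=N_k$. For $N\le n\le N^+$, (2.2) gives $Z_n(x_i)-Z_N(x_i)=o((Nx_i)^{1/2})$ uniformly in $i$. The claim follows.

By Step 1 and (2.2), $|\alpha_n|\ge H/2\ge n^{1/2}a$ on an interval of length $cH^2/\log n\ge n^{-\delta}$. This is the first assertion.

*Step 2.* Put $v=-un^{1/2}a$ and $h=\eta n^{1/2}a/2$. Then $|v|+h=o(H)$ and $n^{-1/2}\log n=o(h)$.

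Suppose that the property in Step 1 holds at $n$ but the second assertion fails. Unless the coupling in Fact 1 fails, $B$ then does two things before time $1/2$. It makes $R$ excursions from $v$ that reach distance $H/2$, and it spends time less than $n^{1/2-\delta}a$ in $[v-h,v+h]$. By the Borel–Cantelli lemma, it suffices to show that $W$ does both with probability $O(n^{-2})$.

Consider the successive excursions of $W$ from $v$ that reach distance $h$. Each reaches distance $H/2$ with probability $2h/H$, independently. Let $m'=\lceil n^{-\tau}H/h\rceil$, which grows like a positive power of $n$. The probability that $R$ of the first $m'$ excursions reach $H/2$ is at most
$$(2m'h/H)^R=O(n^{-3}).$$
Otherwise, if there are $R$ such large excursions before time $1/2$, then $W$ has completed $m'$ passages from $v$ to $\{v-h,v+h\}$ by that time. These passages take place inside $[v-h,v+h]$. Their durations are independent copies of $h^2\sigma$, where $\sigma$ is the exit time of $W$ from $[-1,1]$ and $E\sigma=1$. Except with probability $e^{-cm'}$, their total duration is at least
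$$h^2m'/2\ge(\eta/8)\,n^{1/2-3\delta/4}a\ge n^{1/2-\delta}a.\qquad\square$$

PROOF OF THEOREM 2.1(i) AND (ii). In view of Lemma 2.3, it remains to show that $\mathbb K^-\subset\mathcal G_n^\varepsilon$ almost surely for all large $n$. By compactness, it suffices to treat one point $z$ at a time from a dense subset of $\mathbb K^-$.

If $z\in\mathbb S_1(r)$ with $r<1$, the first assertion of Lemma 2.5 gives $|Y_n|\ge n^{-\delta}$. If $z\in\mathbb S_u(r)$ with $r<\kappa$, the second assertion and (2.1) give
$$|Y_n|\ge n^{1/2-\delta}a=a^{1-\kappa+\delta/\lambda+o(1)}.$$
In both cases $|Y_n|\ge a^{1-r-\delta}$ if $\delta$ is small, and Lemma 2.4 applies. □

PROOF OF THEOREM 2.2. One inclusion is Lemma 2.3(a). For the other, choose $0<\delta<1/2$ so that $r=1-2\delta$ satisfies $1-r^{1/2}<\varepsilon$. Apply Lemma 2.4, with $3\varepsilon$ in place of $\varepsilon$, to each point of a finite $\varepsilon$-net of $\mathbb S_*(1)$.

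Let $u\in\Lambda_n$ and $z'\in\mathbb S_u(1)$, and let $z$ be a net point within $\varepsilon$ of $z'$. We have $\sup\beta_n=\sup(-\alpha_n)$ and $\inf\beta_n=\inf(-\alpha_n)$, and the jumps of $u_n$ have size $1/(na)$. So $u_n$ comes within $o(1)$ of $u$. By (2.6), $|u_n-u|<\varepsilon^2/4$ on an interval of length
$$\min\{1/2,\ cna^2/\log n\}\ge a^\delta=a^{1-r-\delta},$$
where we have used $\lambda\le1/2$. For $y$ in this interval, $z\in\mathbb S_{u_n(y)}(r)^{3\varepsilon}$ by (2.1). Hence $z'\in\mathcal G_n^{13\varepsilon}$, for all large $n$ and uniformly in $u$ and $z'$. □

REMARK 2.2. When $\lambda>1/2$, Lemma 2.3(b) shows that $\mathcal G_{N_k}\to\mathbb K^-$ almost surely, even though $N_{k+1}/N_k\to1$. The set $\mathbb K^+\setminus\mathbb K^-$ is thus invisible along the geometric subsequences used to prove Theorem A.

## 3. The fractal nature of joint increments

In this section $\lambda>1/2$, so that $0<\theta=1-\kappa$. Let $\mathcal E(f,g)$ be the set of $t\in[0,1)$ for which $(f,g)$ is a limit point of the sequence $(\xi_{n,t},\zeta_{n,t})$. Let $\mathcal E_Q(g)$ be the set of $t$ for which $g$ is a limit point of $\zeta_{n,t}$. We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=0$.

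**THEOREM 3.1.** *Assume (H.1) and (H.2) with $\lambda>1/2$. For each $(f,g)\in\mathbb K^+$, almost surely $\dim\mathcal E(f,g)=D(f,g)$, where*
$$D(f,g)=\max\Big\{1-J_*(f,g),\ \min\big\{1-J(f),\ 2\lambda(1-J(g)),\ 2-\kappa-J(f)-J(g)\big\}\Big\}.$$
*For each $g$ with $J(g)\le1$, almost surely*
$$\dim\mathcal E_Q(g)=\min\{1,\ 2\lambda(1-J(g))\}.$$

Write $z=(f,g)$, $p=J(f)$, $q=J(g)$ and $d=1-p-(q-\theta)_+$. The inner minimum in $D$ is then $\min\{d,(1-q)/\kappa\}$. From now on $a=a_N$, and
$$w=N^{-1/2}/\log^2N=a^{\kappa+o(1)}.$$

We use the following mass transference principle, in which $\mathcal H^s_\infty$ denotes Hausdorff content.

FACT 3 [Koivusalo and Rams (2021), Corollary 3.4]. Let $I_i\subset[0,1]$ be intervals with $|\limsup I_i|=1$, and let $0<s<1$. If $O_i\subset I_i$ are open sets with $\mathcal H^s_\infty(O_i)\ge|I_i|$, then $\dim\limsup O_i\ge s$.

Call $N$ a *sweeping time* for $x$ if the sequence $Z_n(x)$, $N\le n\le N^+$, takes a value $\ge N^{1/2}/\log N$ and a value $\le-N^{1/2}/\log N$.

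**LEMMA 3.1.** *The following hold almost surely.*

(a) *Almost every $x\in(0,1)$ has infinitely many sweeping times.*

(b) *Fix $\rho>0$. Let $N$ be a large sweeping time for $x$, and let $t\in[0,1-a]$ and $y\in[0,1]$ satisfy $|t-x|\le N^{-\rho}$ and $|y-t|\le2w$. Then for some $n\in[N,N^+]$,*
$$(\xi_{n,t},\zeta_{n,t})=X_N(t,y)+o(1),$$
*where $o(1)$ is uniform in $x$, $t$ and $y$.*

PROOF. (a) For fixed $x$, $Z_n(x)$ is a centered random walk with steps bounded by 1. It therefore visits $[-1,1]$ infinitely often. Since $N^+-N\sim N/\log^2N$, the strong Markov property and Donsker's theorem show that each late visit is a sweeping time with conditional probability at least $c(x)>0$. By Lévy's zero–one law, there are almost surely arbitrarily large sweeping times. Now apply Fubini's theorem.

(b) By (2.2), uniformly over $N\le n\le N^+$,
$$n(F_n(y)-t)=Z_n(y)+n(y-t)=Z_n(x)+o(N^{1/2}/\log N).$$
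So the left side changes sign in this range. Its steps are bounded by 1, and hence $|F_n(y)-t|\le1/n$ for some such $n$. Apply Lemma 2.1(b) and (c). □

**LEMMA 3.2.** *Fix $z=(f,g)$ and $\varepsilon,\delta>0$. Almost surely, the following hold for all large $N$.*

(a) *If $J_*(z)<1-\delta$, every subinterval of $[0,1]$ of length $a^{1-J_*(z)-\delta}$ contains points $t,y$ with $|t-y|\le a$ and $\|X_N(t,y)-z\|<\varepsilon$.*

(b) *If $p\ge\theta$ and $d>\delta$, every subinterval of $[0,1]$ of length $a^{d-\delta}$ contains points $t,y$ with $|t-y|\le w$ and $\|X_N(t,y)-z\|<\varepsilon$.*

PROOF. It suffices to treat polynomially many fixed intervals of half the stated length. By Fact 2, it is enough to show that for each of them the failure probability under $\tilde P$ is at most $\exp(-a^{-\delta/3})$.

For (a), the interval contains $a^{-J_*(z)-\delta+o(1)}$ disjoint pieces of length $2a$. By Lemma 2.2(b), each piece independently supplies a suitable pair with probability at least $a^{J_*(z)+\delta/2}$.

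For (b), note that $d\le\kappa$, so the interval contains $a^{d-\delta-\kappa+o(1)}$ disjoint pieces of length $w$. Each half of a piece contains $a^{-\theta+o(1)}$ disjoint windows. By Lemma 2.2(b), the first half contains a window with $\|\xi_{N,t}-f\|<\varepsilon$ with probability at least $a^{p-\theta+o(1)}$. Independently, the second half contains a window with $\|\xi_{N,y}+g\|<\varepsilon$ with probability at least $a^{(q-\theta)_++o(1)}$. The pieces are independent, and the expected number of successful pieces is at least $a^{-\delta+o(1)}$. □

Since $J_*(f,-f)=J(f)$, part (a) also shows that, if $J(f)<1-\delta$, every interval of length $a^{1-J(f)-\delta}$ contains a point $t$ with $\|\xi_{N,t}-f\|<\varepsilon$.

PROOF OF THEOREM 3.1. *Upper bounds.* Let $s>D(z)$, and fix a small $\delta>0$. By Lemma 2.2(a) and compactness, there is an $\varepsilon>0$ such that, for large $N$,
$$P(\|X_N(t,y)-z\|<\varepsilon)\le\begin{cases}a^{J_*(z)-\delta}&\text{for near pairs,}\\ a^{p+q-\delta}&\text{for far pairs,}\end{cases}$$
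$$P(\|\xi_{N,t}-f\|<\varepsilon)\le a^{p-\delta},\qquad P(\|\xi_{N,y}+g\|<\varepsilon)\le a^{q-\delta}.$$
These four events define four random families of intervals. For the first three, place an interval of length $2a$ around $t$ whenever the event occurs for the grid pair $(t,y)$ or grid point $t$. For the fourth, place an interval of radius $2N^{-1/2}\log N$ around each grid point $y$ for which it occurs.

Up to a factor $a^{-\delta+o(1)}$, the expected sums of the $s$th powers of the lengths are at most
$$a^{s-1+J_*(z)},\qquad a^{s-2+\kappa+p+q},\qquad a^{s-1+p},\qquad a^{\kappa s-1+q}.$$
If $\delta$ is small, the first of these bounds and at least one of the other three are summable along $N_k$.

By (2.5), for infinitely many $k$, each point of $\mathcal E(z)$ is covered either by the first family or by all of the other three. Hence $\dim\mathcal E(z)\le s$. The fourth family alone gives $\dim\mathcal E_Q(g)\le(1-q)/\kappa$.

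*Lower bounds.* Let $0<s<D(z)$, and let $\delta>0$ be small. At least one of the following cases holds, and we define $\gamma$ accordingly:

1. $s<1-J_*(z)$. Put $\gamma=1-J_*(z)-2\delta$.
2. $s<d$ and $p\ge\theta$. Put $\gamma=d-2\delta$.
3. $s<\min\{d,(1-q)/\kappa\}$ and $p<\theta$. Put $\gamma=\min\{\kappa,1-q\}-2\delta$.

In each case $0<\gamma<1$. For each $N$, cut $[0,1]$ into equal intervals with length between $a^\gamma$ and $2a^\gamma$. Call such an interval $I$ *active* if $N$ is a sweeping time for one of its points. By Lemma 3.1(a), the limsup of the active intervals has full measure.

Lemma 3.2 holds almost surely for all $\varepsilon=1/j$ at once, so we may use it with a random sequence $\varepsilon_N\to0$. Put $a'=a/\log N$. For large $N$ and each active $I$, we construct an open set $O_I\subset I$.

In cases 1 and 2, Lemma 3.2 gives $t$ and $y$ in the middle third of $I$ with $|t-y|\le w$ and $\|X_N(t,y)-z\|<\varepsilon_N$. Let $O_I=(t,t+a')$. Since $s<\gamma$, we have $\mathcal H^s_\infty(O_I)=(a')^s\ge|I|$.

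In case 3, the middle third of $I$ contains a point $y$ with $\|\xi_{N,y}+g\|<\varepsilon_N$. Put $\Delta=a^{1-p-\delta}$, so that $a\ll\Delta\ll w\ll|I|$. Cut $[y,y+w]$ into intervals of length $\Delta$. In every second one, choose $t_i$ with $\|\xi_{N,t_i}-f\|<\varepsilon_N$. This gives $m$ points, where $m$ is of order $w/\Delta=a^{p-\theta+\delta+o(1)}$. Let $O_I=\bigcup_i(t_i,t_i+a')$.

The uniform probability on $O_I$ gives an interval of length $x$ mass at most $x/(ma')$, $2/m$ and $Cx/w$ in the ranges $x\le a'$, $a'\le x\le\Delta$ and $\Delta\le x\le w$, respectively. By the mass distribution principle,
$$\mathcal H^s_\infty(O_I)\ge c\min\{m(a')^s,\ w^s\}=\min\{a^{s+p-\theta+\delta+o(1)},\ a^{\kappa s+o(1)}\}.$$
Now $\gamma=\kappa-(q-\theta)_+-2\delta$. For small $\delta$, the inequality $s<d$ gives $s+p-\theta+\delta<\gamma$, and $s<\min\{1,(1-q)/\kappa\}$ gives $\kappa s<\gamma$. So again $\mathcal H^s_\infty(O_I)\ge|I|$.

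In all three cases, each $t'\in O_I$ satisfies $t'\le1-a$ and $|t'-y|\le2w$, and $X_N(t',y)=z+o(1)$ by Lemma 2.1(a). By Lemma 3.1(b), $(\xi_{n,t'},\zeta_{n,t'})=z+o(1)$ for some $n\in[N,N^+]$. Thus $\limsup O_I\subset\mathcal E(z)$, and Fact 3 gives $\dim\mathcal E(z)\ge s$.

Finally, $\mathcal E_Q(g)\supset\mathcal E(0,g)$, and
$$D(0,g)\ge\min\{1-(q-\theta)_+,\ (1-q)/\kappa\}=\min\{1,\ (1-q)/\kappa\}.$$
The last equality holds because $q>\theta$ implies $(1-q)/\kappa=1-q+\theta(1-q)/\kappa\le1-q+\theta$. □

PROOF OF THEOREM 2.1(iii). If $z\in\mathbb K^+$ and $0<c<1$, then $cz\in\mathbb K^+$ and $D(cz)>0$. By Theorem 3.1, almost surely $\mathcal E(z)$ is nonempty for every $z$ in a countable dense subset of $\mathbb K^+$. The set of $z$ with $\liminf_n\operatorname{dist}(z,\mathcal G_n)=0$ is closed and contains this subset. □

## 4. Applications

Let $\Phi$ be a Lipschitz functional on pairs of bounded measurable functions, and put $\Phi_n=\sup_{\mathcal G_n}\Phi$. When $\lambda>1/2$,
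$$\Phi_n\xrightarrow{P}\max_{\mathbb K^-}\Phi,\qquad\text{and a.s. the limit set of }(\Phi_n)\text{ is }\Big[\max_{\mathbb K^-}\Phi,\ \max_{\mathbb K^+}\Phi\Big].\tag{4.1}$$
Indeed, Theorem 2.1 gives the convergence in probability and both endpoints. For the intermediate values, let $t\le1-a_{n+1}$, $t'=\min\{t,1-a_n\}$ and $y=Q_n(t')$. Then $|F_{n+1}(y)-t|\le3/n$, so Lemma 2.1 gives
$$(\xi_{n+1,t},\zeta_{n+1,t})=(\xi_{n,t'},\zeta_{n,t'})+o(1).$$
Hence $\Phi_{n+1}-\Phi_n\to0$ almost surely.

### 4.1. The oscillation modulus of the Bahadur–Kiefer process

The size of $R_n=\alpha_n+\beta_n$ is described by Kiefer (1970) and Deheuvels and Mason (1990). Consider its oscillation modulus
$$\omega_n=\sup\{|R_n(t)-R_n(t')|:t,t'\in[0,1],\ |t-t'|\le a_n\}.$$
The corresponding moduli of $\alpha_n$ and $\beta_n$ are almost surely asymptotic to $b_n$. Their sum behaves differently.

**COROLLARY 4.1.** *Assume (H.1) and (H.2).*

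(i) *If $\lambda>1/2$, then $\omega_n/b_n\to\sqrt2$ in probability, and almost surely the limit set of $\omega_n/b_n$ is $[\sqrt2,\sqrt{4-1/\lambda}]$.*

(ii) *If $\lambda\le1/2$, then*
$$\frac{\omega_n}{b_n}-\Big(2\min\Big\{1,\frac{\|\beta_n\|}{n^{1/2}a_n}\Big\}\Big)^{1/2}\to0\quad a.s.$$
*In particular, if $a_n=cn^{-1/2}$ for large $n$, then $\omega_n/b_n$ converges in law to $(2\min\{1,\|B\|/c\})^{1/2}$, where $B$ is a Brownian bridge.*

PROOF. We have $\omega_n/b_n=\Phi_n$ for $\Phi(f,g)=\sup_{s,s'}|(f+g)(s')-(f+g)(s)|$. For a pair generated by $\phi$ with offset $u$, the quantity inside the absolute value is
$$\int\dot\phi\,\big(1_{[s,s']}-1_{[s+u,s'+u]}\big),\qquad s\le s'.$$
So the maximum of $\Phi$ on $\mathbb S_u(r)$ is $(2r|\bar u|)^{1/2}$. The maximum $(2(2-\kappa))^{1/2}$ on $\mathbb S_1(2-\kappa)$ is attained at a pair with $J(f)=J(g)=1-\kappa/2\le1$, which lies in $\mathbb K^+$. Apply (4.1) and Theorem 2.2. □

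### 4.2. Density and quantile density estimators

Let $K$ be a continuous kernel of bounded variation that vanishes outside $(0,1)$ and satisfies $\int K=1$. For the uniform sample, put
$$\hat f_n(t)=\frac1{a_n}\int K\Big(\frac{x-t}{a_n}\Big)dF_n(x),\qquad\hat q_n(t)=\frac1{a_n}\int K\Big(\frac{x-t}{a_n}\Big)dQ_n(x).$$
The density and the quantile density that these estimate have product 1. The next result measures how far the estimators are from satisfying the same identity. Let
$$V=\int K^2,\qquad V_*=\max_u\int(K(x)-K(x-u))^2\,dx.$$

**COROLLARY 4.2.** *Assume (H.1) and (H.2) with $\lambda>1/2$. Then*
$$\frac{na_n}{2\log(1/a_n)}\ \sup_{0\le t\le1-a_n}\big(\hat f_n(t)\hat q_n(t)-1\big)^2$$
*converges in probability to $\max\{2V,\ V_*/(2\lambda)\}$. Almost surely, its limit set is*
$$\big[\max\{2V,\ V_*/(2\lambda)\},\ \max\{(4-1/\lambda)V,\ V_*\}\big].$$
*If $K\ge0$, this interval is $[2V,(4-1/\lambda)V]$.*

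PROOF. Integrating by parts, and using that $\xi_{n,t}$ and $\zeta_{n,t}$ are bounded, we get uniformly in $t$
$$\hat f_n(t)\hat q_n(t)-1=-\Big(\frac{2\log(1/a_n)}{na_n}\Big)^{1/2}\Big(\int(\xi_{n,t}+\zeta_{n,t})\,dK+o(1)\Big).$$
The maximum of $\Phi(f,g)=|\int(f+g)\,dK|$ on $\mathbb S_u(r)$ is $\big(r\int(K(x)-K(x-u))^2dx\big)^{1/2}$. For $u=1$, it is attained with $J(f)=J(g)=r/2$. Apply (4.1). If $K\ge0$, then $V_*=2V$. □

### 4.3. Conclusion

The condition $na_n/\log n\to\infty$ is used throughout, in particular to make the offsets $u_n$ nearly constant on cells in Lemma 2.4. The joint behavior in the boundary case $na_n\sim c\log n$, where the marginal limit sets are the nonstandard ones of Deheuvels and Mason (1992), is not treated here.

## REFERENCES

BERTHET, P. (1997). On the rate of clustering to the Strassen set for increments of the uniform empirical process. *J. Theoret. Probab.* **10** 557–579.

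BERTHET, P. (2005). Inner rates of coverage of Strassen type sets by increments of the uniform empirical and quantile processes. *Stochastic Process. Appl.* **115** 493–537.

DEHEUVELS, P. (1997). Strong laws for local quantile processes. *Ann. Probab.* **25** 2007–2054.

DEHEUVELS, P. (2000). Strong approximation of quantile processes by iterated Kiefer processes. *Ann. Probab.* **28** 909–945.

DEHEUVELS, P. and MASON, D. M. (1990). Bahadur–Kiefer-type processes. *Ann. Probab.* **18** 669–697.

DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

DEHEUVELS, P. and MASON, D. M. (1995). On the fractal nature of empirical increments. *Ann. Probab.* **23** 355–387.

KHOSHNEVISAN, D., RÉVÉSZ, P. and SHI, Z. (2004). On the explosion of the local times along lines of Brownian sheet. *Ann. Inst. H. Poincaré Probab. Statist.* **40** 1–24.

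KHOSHNEVISAN, D. and SHI, Z. (2000). Fast sets and points for fractional Brownian motion. *Séminaire de Probabilités XXXIV. Lecture Notes in Math.* **1729** 393–416. Springer, Berlin.

KIEFER, J. (1970). Deviations between the sample quantile process and the sample d.f. In *Nonparametric Techniques in Statistical Inference* (M. Puri, ed.). Cambridge Univ. Press.

KOIVUSALO, H. and RAMS, M. (2021). Mass transference principle: from balls to arbitrary shapes. *Int. Math. Res. Not.* Corollary numbering as in arXiv:1812.08557.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent rv's and the sample df. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

MASON, D. M. (1984). A strong limit theorem for the oscillation modulus of the uniform empirical quantile process. *Stochastic Process. Appl.* **17** 127–136.

MASON, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32** 1391–1418.

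OREY, S. and TAYLOR, S. J. (1974). How often on a Brownian path does the law of iterated logarithm fail? *Proc. London Math. Soc.* **28** 174–192.

STUTE, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86–107.

VIALLON, V. (2007). Functional limit laws for the increments of the quantile process; with applications. *Electron. J. Statist.* **1** 496–518.
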